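# CONVERGENCE IN PROBABILITY OF STOCHASTIC GRADIENT APPROXIMATIONS WITH AN ARBITRARY STATIONARY SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the last iterate of a stochastic gradient approximation tends in probability to the stationary set $S$ of $f$, on the event that the iterates are bounded. Nothing is assumed about $S$.

Suppose that $f$ is merely $C^1$, that the noise is the sum of an ergodic Markov part and an independent part with a smooth density, and that the bias vanishes and varies slowly. Then convergence holds whenever the steps $a_n$ tend to zero and $a_n^{-2}$ has bounded increments. For regular steps of exponent less than one, this means $\liminf\sqrt n\,a_n>0$, and the condition is exact. For every other such sequence, square summable or not, convergence fails for a problem with Gaussian noise and a vanishing, slowly varying bias.

The density can be dropped for unbiased, independent, locally bounded samples which are locally Lipschitz in mean square and have a nonsingular covariance. It cannot be dropped for general $C^1$ functions.

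## 1. Introduction

Consider the recursion
$$X_{n+1}=X_n-a_n[f_x(X_n)+\text{bias}+\text{noise}]$$
in $R^r$, where $f_x$ is the gradient of $f$, and put $S=\{x:f_x(x)=0\}$. Theorem 1 of Kushner [12] asserts that bounded iterates tend to $S$ in probability. It allows $f\in C^1$, correlated noise and arbitrarily slow steps, but it requires $S$ to be bounded and connected. This excludes every function with two isolated stationary points.

In fact the proof needs $f$ to be constant on $S$, when it identifies the bounded complete orbits of $\dot x=-f_x(x)$ with points of $S$. For $C^1$ functions connectedness does not give this. Section 4 shows that the statement as printed can fail.

Later work admits more general sets $S$ in three ways.

* *Geometric hypotheses.* Benaïm [2] assumes that $f(S)$ has empty interior. Mertikopoulos et al. [14] and Jin et al. [10] obtain this from Sard's theorem, using $r$ derivatives, and take $\sum a_n^p<\infty$ for some $p$. For dependent data, Tadić [17] and An, Liao and Ma [1] use inequalities of Łojasiewicz type.
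* *Fast steps.* Bertsekas and Tsitsiklis [5] assume a Lipschitz gradient and $\sum a_n^2<\infty$. For an $\alpha$-Hölder gradient the condition is $\sum a_n^{1+\alpha}<\infty$ [13], [16].
* *Time averages.* Benaïm and Schreiber [3] and Bianchi and Rios-Zertuche [7] allow slow steps, but describe occupation measures and not the last iterate.

We prove convergence of the last iterate with no geometric hypothesis and no summability of any power of $a_n$. Section 2 treats every $C^1$ function, with correlated noise. Section 3 treats noise without a density, such as minibatch noise. Section 4 shows that the step condition of Section 2 is exact, and that its density hypothesis cannot be deleted.

The price is that the steps must vary regularly, and that the noise and bias must have more structure than in [12]. In particular the noise must be nondegenerate.

The idea is that such noise makes the process forget what time it is. The laws of the iterates at two instants one unit of interpolated time apart are then close in total variation. So $Ef(X_n)$ hardly changes between them, and the gradient must be small.

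**Remarks on distances between laws.** Write $\|\mu-\nu\|=\sup_{|\phi|\le1}|\mu\phi-\nu\phi|$. The *overlap* of $\mu$ and $\nu$ is the mass $1-\|\mu-\nu\|/2$ of $\mu\wedge\nu$. If $p,q$ are their densities, let $H(\mu,\nu)=\|\sqrt p-\sqrt q\|_2$. Since $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$, integration of $g-\mu g$ gives
$$|\mu g-\nu g|\le 2H\,(\operatorname{Var}_\mu g)^{1/2}+2H^2\qquad(|g|\le1).\tag{1}$$

The following lemma is a quantitative, time inhomogeneous relative of the zero-two law of Ornstein and Sucheston [15]. Its telescoping argument is akin to the entropy method of [4]. No recurrence or mixing is assumed.

**Lemma 1.** *Let $Z_n$ be a Markov chain with kernels $P_n$ and laws $\mu_n$. Let $B,L,M$ and $N\ge M+B$ be positive integers, and let $I=\{N-M-B+1,\dots,N-B\}$. Suppose that:*

*(i) for $n\in I$ and $z$ in a measurable set $D$, the laws of $Z_{n+B}$ and $Z_{n+2B}$, given $Z_n=z$, have overlap at least $\delta>0$;*

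*(ii) $H(P_n(z,\cdot),P_{n+B}(z,\cdot))\le\rho_n(z)$, where $\Lambda^2=\sum_{n=\min I}^{N+LB}E\rho_n(Z_n)^2\le1$.*

*Then*
$$\|\mu_{N+LB}-\mu_N\|\le\frac{24L}{\delta}\Big(\sqrt{B/M}+\Lambda\Big)+\frac2M\sum_{n\in I}P\{Z_n\notin D\}.\tag{2}$$

**Proof.** Fix $|\phi|\le1$, and let $E_n$ denote expectation given $Z_0,\dots,Z_n$. Put $V^j_n=E_n\phi(Z_{N+jB})$. For $n\in I$,
$$|\mu_{N+LB}\phi-\mu_N\phi|=|E(V_n^L-V_n^0)|\le2P\{Z_n\notin D\}+\sum_{j<L}E\big[|V_n^{j+1}-V_n^j|;\,Z_n\in D\big].\tag{3}$$
Fix $j$ and set $T=N+jB$. Define
$$v_n=P_n\cdots P_{T+B-1}\phi,\qquad V_n=v_n(Z_n)=V_n^{j+1},\qquad W_n=v_{n+B}(Z_n)\quad(n\le T).$$
Then $W_T=\phi(Z_T)$, so $V_n^j=E_nW_T$.

Let $r_n=E_nW_{n+1}-W_n=(P_n-P_{n+B})v_{n+B+1}(Z_n)$, and let $s_n^2$ be the conditional variance of $W_{n+1}$. By (1), $|r_n|\le2\rho_ns_n+2\rho_n^2$. Also
$$EW_{n+1}^2-EW_n^2\ge Es_n^2-2E|r_n|.$$
Put $\Sigma^2=\sum Es_n^2$ and $A=\sum E|r_n|$, summing over $\min I\le n<T$. Then $\Sigma^2\le1+2A$ and $A\le2\Lambda\Sigma+2\Lambda^2$. Hence $\Sigma\le5$ and $A\le12\Lambda$. In particular,
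$$E|V_n^j-W_n|\le12\Lambda.$$

Now let $Z_n\in D$ and $g=v_{n+2B}$. Integrate $|V_n-W_n|\le|g-V_n|+|g-W_n|$ against the common part of the two laws in (i). This gives
$$\delta|V_n-W_n|\le E_n|V_{n+2B}-V_n|+E_n|W_{n+B}-W_n|.$$
Take expectations and average over $I$. By orthogonality of martingale increments, the first term contributes at most $\sqrt{2B/M}$. The second contributes at most $5\sqrt{B/M}+12\Lambda$. Averaging (3) over $I$ now gives (2). Q.E.D.

## 2. The Unconstrained Problem with a Continuous Gradient

The algorithm is
$$X_{n+1}=X_n-a_n\big[G(X_n,Y_n)+\beta_n(X_n)+b_n\sigma(X_n)\eta_n\big].\tag{4}$$
Here $X_0$, $\{Y_n\}$ and $\{\eta_n\}$ are independent, $a_n$ and $b_n$ are deterministic, and all functions are measurable. Put $t_n=\sum_{i<n}a_i$. We use the following conditions.

**(A1)** $a_n>0$, $a_n\to0$, and $\sup_n|a_{n+1}^{-2}-a_n^{-2}|<\infty$.

**(A2)** $f$ is $C^1$, and $\sigma$ is a continuous function with values in the invertible matrices.

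**(A3)** $b_n\ge1$, $a_nb_n^2\to0$, and $b_{n+1}/b_n=1+O(a_n^2)$. On each ball the $\beta_n$ are bounded and, uniformly there, $\beta_n\to0$ and $\beta_{n+1}-\beta_n=O(a_n^2)$.

**(A4)** The $\eta_n$ are i.i.d., with mean zero, finite variance and a density $q$. The weak gradient of $\sqrt q$ satisfies $\int(1+|u|^2)|\nabla\sqrt q|^2du<\infty$.

**(A5)** $\{Y_n\}$ is a Markov chain with kernel $\Pi$ on a standard Borel space. There are a probability $\pi$, numbers $\epsilon_k\to0$, and a function $w\ge1$ with $Ew(Y_0)^2<\infty$, such that for all $k$
$$\Pi^kw^2\le Cw^2,\qquad\|\Pi^k(y,\cdot)-\pi\|\le\epsilon_kw(y).$$
For each ball there are a constant $C$ and a bounded modulus of continuity $\omega$ such that, for $x,x'$ in the ball,
$$|G(x,y)|\le Cw(y),\qquad|G(x,y)-G(x',y)|\le\omega(|x-x'|)w(y),$$
$$E_y\Big|\sum_{i<k}[G(x,Y_i)-f_x(x)]\Big|^2\le Ck\,w(y)^2 .$$

**Remark on the Kiefer–Wolfowitz procedure.** For central differences with interval $c_n\le1/2$, take $G=f_x$, $\sigma=I$ and $b_n=1/(2c_n)$. Let $\beta_n$ be the error of the difference quotient, and let $\eta_n$ be the vector of differences of observation errors. On balls, the derivative of the quotient with respect to $c$ is $O(1/c)$. So (A1) and (A3) hold for every $C^1$ function if $a_n\propto(n+1)^{-\gamma}$ and $c_n\propto(n+1)^{-\gamma'}$, with $0<2\gamma'<\gamma\le1/2$.

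**Discussion of the conditions.** Condition (A1) gives $a_{n+1}/a_n=1+O(a_n^2)$ and $a_n^{-2}=O(n)$. It holds for $n^{-1/2}$, for $1/\log n$, and for sequences which decrease as slowly as we please.

Call a positive null sequence *regular with exponent $\gamma$* if $n(1-a_{n+1}/a_n)\to\gamma$. A regular sequence satisfies (A1) if and only if $\liminf\sqrt n\,a_n>0$.

Condition (A4) covers Gaussian and Laplace laws and many compactly supported laws. Condition (A5) holds with $w=1$ for a finite irreducible aperiodic chain, if $G$ is continuous in $x$ and has stationary mean $f_x$. It holds with $w=1+|y|$ for additive, stable Gaussian autoregressive noise.

The conclusion which we seek is that, for all $T,\varepsilon>0$,
$$P\Big\{\max_{n:\,|t_n-t_N|\le T}\operatorname{dist}(X_n,S)\ge\varepsilon,\ \ \sup_n|X_n|<\infty\Big\}\to0\quad\text{as }N\to\infty.\tag{5}$$

**Theorem 1.** *Under (A1) to (A5), the sequence (4) satisfies (5).*

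**Remarks on the theorem.** If the iterates are bounded w.p.1, then (5) is the conclusion of [12, Theorem 1]. The set $S$ may have any number of components, $f(S)$ may contain an interval, and $f_x$ may have any modulus of continuity.

**Proof.** *1°. Localization.* Fix a closed ball, let $p$ be the projection onto it, and let $\chi$ be a smooth cutoff equal to one near it. Replace $f,G,\sigma,\beta_n$ by
$$\chi f,\qquad(\chi f)_x(x)+G(px,y)-f_x(px),\qquad\sigma(px),\qquad\beta_n(px).$$
Paths which stay in the ball are unchanged. On the ball, $|f_x|$ is bounded away from zero where $\operatorname{dist}(x,S)\ge\varepsilon$.

We may therefore assume that (A3) and (A5) hold uniformly on $R^r$, and that $f,f_x,\sigma,\sigma^{-1}$ are bounded and uniformly continuous. It suffices to prove that
$$\max_{|t_n-t_N|\le T}|f_x(X_n)|\to0\quad\text{in probability.}\tag{6}$$

*2°. Descent on bounded time intervals.* This step is the averaging argument of [12]. We claim that, uniformly in $J\le T/a_N$,
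$$E\max_{j\le J}\Big|X_{N+j}-X_N+\sum_{i=N}^{N+j-1}a_if_x(X_i)\Big|\to0,\tag{7}$$
$$Ef(X_N)-Ef(X_{N+J})=\sum_{i=N}^{N+J-1}a_iE|f_x(X_i)|^2+o(1).\tag{8}$$
On this range $a_i/a_N\to1$. The bias contributes $o(1)$ to (7). So do the $\eta_i$, by Doob's inequality and $a_ib_i^2\to0$.

Cut $\sum a_i[G(X_i,Y_i)-f_x(X_i)]$ into blocks of fixed length $k$. In a block starting at $n$, replace $(a_i,X_i)$ by $(a_n,X_n)$. This changes the block sum by $o(a_n)$ in $L^1$, because $E|X_i-X_n|\le Cka_nb_n\to0$ and $Ew(Y_i)^2\le C$. By (A5), the resulting sum has $L^1$ norm at most $Ca_n\sqrt k$.

The complete blocks thus contribute at most $CT/\sqrt k+o(1)$. The largest incomplete block has second moment at most $C(J/k+1)k^2a_N^2=o(1)$. Letting $k\to\infty$ proves (7).

To get (8), apply the chain rule to $f$ along the polygon with vertices $X_N-\sum_{i=N}^{N+j-1}a_if_x(X_i)$. Then use (7) and the uniform continuity of $f$ and $f_x$.

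*3°. The kernels change slowly.* Let $P_n$ be the kernels of $Z_n=(X_n,Y_n)$. For $s$ near one, (A4) gives
$$H(\text{law }\eta,\ \text{law}(s\eta+d))\le C(|s-1|+|d|).$$
Indeed, the derivatives of $\sqrt q$ under translation and normalized dilation are, up to sign, $\nabla\sqrt q$ and $\frac r2\sqrt q+u\cdot\nabla\sqrt q$. Both lie in $L^2$.

A common affine map carries the $X$-parts of $P_n(z,\cdot)$ and $P_{n+1}(z,\cdot)$ into these two laws, with
$$s=\frac{a_{n+1}b_{n+1}}{a_nb_n},\qquad d=\sigma^{-1}\,\frac{a_{n+1}(G+\beta_{n+1})-a_n(G+\beta_n)}{a_nb_n}.$$
The $Y$-parts agree. Thus, for large $n$,
$$H(P_n(z,\cdot),P_{n+1}(z,\cdot))\le Ca_n^2w(y).\tag{9}$$

*4°. Overlap.* Put $D=\{(x,y):|f_x(x)|\le B^{-1/2},\ w(y)\le R\}$. We show that hypothesis (i) of Lemma 1 holds for $B\ge B(R)$ and $n\ge n(R,B)$, with a number $\delta=\delta(R)$ which **does not depend on $B$**.

Given $Z_n=(x,y)\in D$, define a frozen chain by $\tilde X_n=x$ and
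$$\tilde X_{i+1}=\tilde X_i-a_n[G(x,Y_i)+b_n\sigma(x)\eta_i].$$
The distance between the true and frozen path laws over $2B$ steps is at most the expected sum, along the frozen path, of the distances between their kernels.

Each summand has the form $\|\text{law }\eta-\text{law}(A\eta+d)\|$. As $n\to\infty$, we have $A\to I$ and $d\to0$ in probability, uniformly on $D$. Affine maps act continuously on densities in $L^1$. So the distance tends to zero, and it suffices to treat the frozen chain.

For $k\in\{B,2B\}$, write
$$U_k=\frac{x-\tilde X_{n+k}}{a_nb_n}=\frac{\Gamma_k}{b_n}+\sigma(x)\sum_{i=n}^{n+k-1}\eta_i,\qquad\Gamma_k=\sum_{i=n}^{n+k-1}G(x,Y_i).$$
Since $k|f_x(x)|\le2\sqrt B$, (A5) gives $E|\Gamma_k|^2\le CBR^2$. Hence the event $F_k=\{|\Gamma_k|\le K\sqrt B\}$ has probability at least $0.9$, for some $K=K(R)$.

We use the local limit theorem [6, Theorem 19.1]. For i.i.d. centered vectors with nonsingular covariance and characteristic function in some $L^p$, $p<\infty$, the densities of the normalized sums converge uniformly to the normal density. It applies here, since $\nabla q\in L^1$ gives $|\hat q(\xi)|\le C/|\xi|$.

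So, for large $B$ and given any $Y$-path in $F_k$, the vector $U_k$ has density at least $c(R)B^{-r/2}$ on the ball $|u|\le\sqrt B$. The law of $(U_k,Y_{n+k})$ therefore dominates $c'(R)\,m\otimes\nu_k$. Here $m$ is the uniform law on that ball and $\nu_k=P\{Y_{n+k}\in\cdot\,;F_k\}$.

If $\epsilon_kR\le0.2$ for $k\ge B$, then $\Pi^B(y,\cdot)$ and $\Pi^{2B}(y,\cdot)$ have overlap at least $0.8$. Thus $\nu_B\wedge\nu_{2B}$ has mass at least $0.6$, and $\delta=c'(R)/2$ will do.

*5°. Conclusion.* Fix $R$ and then a large $B$. Write $a=a_N$, and take
$$M=\lceil a^{-2}B^{-1/2}\rceil,\qquad L=\lfloor1/(aB)\rfloor.$$
By (A1), for large $N$ all indices used in Lemma 1 exceed $N/2$ and satisfy $a/2\le a_n\le2a$. By (9) and the triangle inequality, $\Lambda^2\le CMB^2a^4$. Hence $\Lambda\to0$, and
$$L\big(\sqrt{B/M}+\Lambda\big)\le CB^{-1/4},$$
with $C$ independent of $B$ and $R$.

Sum (8) over consecutive pieces of $I$ of length $\lfloor1/a\rfloor$. Since $f$ is bounded and $Ma\to\infty$, we get $M^{-1}\sum_IE|f_x(X_n)|^2\to0$. Chebyshev's inequality and (2) now yield
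$$\limsup_N\|\mu_{N+LB}-\mu_N\|\le CB^{-1/4}/\delta(R)+C/R^2.$$
Apply this to the bounded function $f$, use (8), and note that $aLB\to1$. Letting $B\to\infty$ and then $R\to\infty$ gives
$$\sum_{N\le i<N+1/a_N}a_iE|f_x(X_i)|^2\to0.\tag{10}$$

By (7), in interpolated time $s$ the iterates move at most $Cs+o(1)$, in probability. Take $s$ small and use the uniform continuity of $f_x$. Then (10) gives $f_x(X_N)\to0$ in probability. Covering $[t_N-T,t_N+T]$ by finitely many intervals of length $s$ gives (6). Q.E.D.

## 3. Extension to Noise without a Density

Sampling from a finite data set does not satisfy (A4). For Lipschitz gradients, a nonsingular covariance is enough. Consider
$$X_{n+1}=X_n-a_nG(X_n,Y_n).\tag{11}$$

**(A6)** The $Y_n$ are i.i.d. and independent of $X_0$, $f$ is $C^1$, and $EG(x,Y_0)=f_x(x)$. The covariance of $G(x,Y_0)$ is nonsingular for each $x$. For $x,x'$ in any given ball, $|G(x,y)|\le C$ and $E|G(x,Y_0)-G(x',Y_0)|^2\le C|x-x'|^2$.

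**Theorem 2.** *Assume (A6), $0<a_n\to0$, and $a_{n+1}/a_n=1+O(a_n^{19/10})$. Then the sequence (11) satisfies (5).*

**Remark.** The step condition holds for all regular sequences with $\gamma\le1/2$. Those with $\gamma>1/2$ are square summable, and [5] applies to the localized problem. So, under (A6), the conclusion (5) holds for *every* regular sequence with $\sum a_n=\infty$.

We use a consequence of Zaitsev's strong approximation theorem [20]. Let $\zeta_1,\dots,\zeta_k$, $k\ge2$, be i.i.d., bounded and centered, with identity covariance. They can be coupled with i.i.d. standard normal vectors $\eta_i$ so that
$$E\max_{j\le k}\Big|\sum_{i\le j}(\zeta_i-\eta_i)\Big|^2\le C\log^2k,\tag{12}$$
where $C$ depends only on the bound and the dimension. The device of holding two processes together by a feedback of small relative entropy comes from [8], [11].

**Proof.** Localize as before, and put $\xi=G-f_x$ and $\sigma=(\operatorname{Cov}\xi)^{1/2}$. Now $f,f_x,\xi,\sigma^{-1}$ are bounded, $\sigma$ is Lipschitz, and $f_x$ has a Lipschitz constant $K$. Relations (7) and (8) follow from Doob's inequality. So it suffices to show that $f_x(X_N)\to0$ in probability.

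Put $a=a_N$ and $M=\lceil a^{-8/5}\rceil$. The sequence $a_n^{-19/10}$ has bounded increments. Hence $M=o(N)$, and $a_n/a\to1$ uniformly for $|n-N|\le2M$.

*1°. A Gaussian chain.* Let $Z_{N-2M}=X_{N-2M}$ and $Z_{n+1}=Z_n-a_n[f_x(Z_n)+\sigma(Z_n)\eta_n]$, with independent standard normal $\eta_n$. Apply Lemma 1 with
$$B=\lceil a^{-1/2}\rceil,\qquad L=\lfloor1/(aB)\rfloor,\qquad D=\{|f_x|\le B^{-1/2}\}.$$
Freezing the coefficients for $2B$ steps costs relative entropy at most $CB\cdot B^2a^2=O(a^{1/2})$. After rescaling, the frozen laws are $N(Bf_x,B\sigma^2)$ and $N(2Bf_x,2B\sigma^2)$. On $D$ their overlap is bounded below. By Pinsker's inequality, hypothesis (i) holds with a fixed $\delta$.

As in (9), we may take $\rho_n=CBa^{19/10}$. Then
$$L\Lambda=O(a^{1/10}),\qquad L\sqrt{B/M}=O(a^{1/20}).$$
Summing $Ef(Z_{n+1})\le Ef(Z_n)-a_nE|f_x(Z_n)|^2+Ca_n^2$ gives $M^{-1}\sum_IE|f_x(Z_n)|^2=O(a^{3/5})$. So the last term of (2) is $O(a^{1/10})$.

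Relations (7) and (8) also hold for $Z$, by Doob's inequality. Thus (10) holds for $Z$, and $f_x(Z_N)\to0$ in probability.

*2°. Coupling.* From time $N-2M$ on, use blocks of $k=\lceil a^{-2/3}\rceil$ steps. Each has duration $\Delta\sim a^{1/3}$. We construct a process $\hat X$ with $\hat X_{N-2M}=X_{N-2M}$.

At the start $n$ of a block, condition on the past and put $x=X_n$ and $e=\hat X_n-X_n$. Couple the vectors $\zeta_i=\sigma(x)^{-1}\xi(x,Y_i)$ of the block with normal vectors $\eta_i$, as in (12). An optimal coupling can be chosen measurably in $x$ [18, Corollary 5.22]. Within the block, set
$$\hat X_{i+1}=\hat X_i-a_i[f_x(\hat X_i)+\lambda e+\sigma(\hat X_i)\eta_i],\qquad\lambda=6K+2.$$

Let $R_j=\sum_{i=n}^{j-1}a_i[\sigma(\hat X_i)\eta_i-\xi(X_i,Y_i)]$, which has conditional mean zero. Split the bracket as
$$[\sigma(\hat X_i)-\sigma(x)]\eta_i+\sigma(x)(\eta_i-\zeta_i)+[\xi(x,Y_i)-\xi(X_i,Y_i)].$$
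The first and third terms are martingale differences, for the filtrations of the $\eta_i$ and of the $Y_i$ respectively. We have $E|\hat X_i-x|^2\le C(|e|^2+\Delta^2)$ and $|X_i-x|\le C\Delta$. For the middle term use (12) and summation by parts. Since $ka^2\Delta^2=O(a^2)$, we obtain
$$E|R_j|^2\le\varrho:=C(a^2\log^2a+a\Delta|e|^2).$$

By Gronwall's inequality, the conditional $L^2$ norm of $\hat X_j-X_j$ is at most $2(|e|+\sqrt\varrho)$ throughout the block. The error at the end of the block is therefore
$$e'=(1-\lambda\Delta)e-F-R_{n+k},$$
where $F=\sum a_i[f_x(\hat X_i)-f_x(X_i)]$ has $L^2$ norm at most $2K\Delta(|e|+\sqrt\varrho)$. Expand the square and use $ER_{n+k}=0$:
$$E|e'|^2\le\big(1-\lambda\Delta+6K\Delta+o(\Delta)\big)|e|^2+C\varrho\le(1-\Delta)|e|^2+Ca^2\log^2a.$$
Hence, unconditionally, $E|\hat X_j-X_j|^2\le Ca^{5/3}\log^2a$ for $N-2M\le j\le N$.

Given the past, a block of $\hat X$ is a block of the Gaussian chain with the extra drift $-\lambda e$. Its relative entropy with respect to that chain is at most $Ck|e|^2$. By convexity and the chain rule, the relative entropy of the law of $\hat X$ with respect to that of $Z$, up to time $N$, is at most
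$$CMa^{5/3}\log^2a=O(a^{1/15}\log^2a).$$
By Pinsker's inequality and 1°, $f_x(\hat X_N)\to0$ in probability. The same then holds for $f_x(X_N)$. Q.E.D.

## 4. Necessity of the Conditions

**(a) A function with almost closed orbits.** Whitney [19] constructed a $C^1$ function $W$ on $R^2$ whose gradient vanishes on an arc $A$ on which $W$ is not constant. It is known that such functions produce chain recurrence in gradient flows; see [9]. We need an explicit version.

We may take $W$ bounded, with values $0$ and $1$ at the ends $\alpha_0$ and $\alpha_1$ of $A$. Let $\psi\ge0$ be smooth and vanish exactly on $A$. For $x=(x',z)\in R^3$, put
$$F=W(x')+z\psi(x')+z^3,\qquad f_0=F_+^2+(-z-Z)_+^2+(|x'|-Z)_+^2.$$
Here $Z>1$ is so large that $|x'|<Z$ on $A$, and $F<0$ for $z\le-Z$.

The function $f_0$ is $C^1$ and coercive. Since $\partial F/\partial z=\psi+3z^2$, its stationary set is
$$\{F\le0,\ z\ge-Z,\ |x'|\le Z\}\ \cup\ (A\times\{0\}).$$
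This set is compact. It is connected, since both pieces are connected and contain $o=(\alpha_0,0)$.

The segment $\{\alpha_1\}\times(-1,0)$ is an orbit of the gradient flow, with $\dot z=-6z^2(1+z^3)$. It joins two stationary points and contains the nonstationary point $x^*=(\alpha_1,-1/2)$. Moreover, any two stationary points can be joined by a polygon which stays arbitrarily near the stationary set, and this polygon can be traversed slowly.

So for each $\varepsilon\in(0,1)$ there is a Lipschitz loop $\bar x:[0,\tau]\to R^3$, from $o$ to $o$ through $x^*$, with
$$|\dot{\bar x}+\nabla f_0(\bar x)|\le\varepsilon\quad\text{a.e.}\tag{13}$$
All the loops lie in one compact set.

Concatenate loops with $\varepsilon\to0$, and sample the path at the times $t_n$. The result is a bounded run with no noise and with vanishing bias, which comes arbitrarily close to $x^*$ infinitely often. This contradicts [12, Theorem 1] as printed. The argument given there is valid when $f$ is constant on $S$.

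**(b) The step condition.** The bias in (a) may change quickly with $n$. We now allow it only the slow variation which Theorem 1 permits when $a_n=n^{-1/2}$.

**Theorem 3.** *Let $\{a_n\}$ be regular with exponent $\gamma<1$. Consider the algorithms (4) which satisfy (A2), (A4) and (A5), with $b_n=1$ and*
$$\sup_x|\beta_n(x)|\to0,\qquad\sup_x|\beta_{n+1}(x)-\beta_n(x)|=O(1/n).\tag{14}$$
*Then (5) holds for all of them if and only if $\liminf\sqrt n\,a_n>0$. If the lower limit is zero, (5) fails for an example with $r=7$, additive standard normal noise, and $S$ compact and connected.*

Thus square summability is not the dividing line. For instance, convergence can fail for $a_n=(n\log n)^{-1/2}$.

We need an elementary bound.

**Lemma 2.** *Let $e_{i+1}=e_i-\kappa_ia_i\operatorname{sgn}e_i+d_i$ for $m\le i<n$, where $0\le\kappa\le\kappa_i\le1$. Suppose that*
$$\Big|\sum_{i=j}^{n-1}d_i\Big|+2a_j\le w+\kappa(t_n-t_j)/2\qquad(m\le j<n).$$
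*Then $|e_n|\le w+\big(|e_m|-\kappa(t_n-t_m)/2\big)_+$.*

**Proof.** Say $e_n>0$. If all the $e_i$ are positive, sum the recursion from $m$. Otherwise sum it from the last $j$ with $e_j\le0$, which gives $e_n\le2a_j-\kappa(t_n-t_j)+\sum_{i=j}^{n-1}d_i\le w$. Q.E.D.

**Proof of Theorem 3.** If the lower limit is positive, then (A1) and (A3) hold, and Theorem 1 applies. Suppose that it is zero. Then $\gamma\ge1/2$, so $a_n$ is eventually decreasing and at most $n^{-1/4}$. Also $na_n\to\infty$.

Write $X=(x,u,v)\in R^3\times\mathbb C\times R^2$, and take
$$f=f_0(x)+(|u|^2+|v|^2-100)_+^2,\qquad G=f_x,\qquad\sigma=I.$$
The variable $u$ will be the hand of a clock, $v$ will count its turns, and $x$ will run through a loop at a preset reading. We call $-\beta_n$ the *control*. The *holding control* is $-\kappa\operatorname{sgn}(X-X^o)$, taken coordinatewise, where $X^o=(o,1,0)$.

*1°. One stage.* Stage $k$ occupies $N\le n\le7N$, where $N=N_k$. It uses $\varepsilon=\varepsilon_k=2^{-k}/6$, the gain $\kappa=6\varepsilon$, and a loop (13), extended by $o$ outside $[0,\tau]$.

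We take $N$ along a sequence on which $Na_N^2\to0$. The symbol $o(1)$ refers to this limit, with $k$ fixed. By regularity, $a_n\asymp a_N$ in the stage. So each interval $[jN,(j+1)N]$ has duration of order $T=t_{7N}-t_N\to\infty$, while
$$Q=\sum_{n=N}^{7N}a_n^2\asymp a_NT\to0.$$

Put $K=\lceil\sqrt T\rceil+1$, so that $\sqrt{a_N}=o(1/K)$. Take a grid path, starting at $0$, which visits each vertex of a $K\times K$ grid of mesh $1/K$ in the unit square exactly once. For $-\pi/2\le s\le2\pi(K^2-1)$, let $c(s)$ be vertex number $j$ when $|s-2\pi j|\le\pi/2$, and interpolate linearly in between. Then $c$ is $1/K$-Lipschitz. Distinct parameters which are congruent mod $2\pi$ have images at least $1/(2K)$ apart.

The *reading* $s(u,v)$ is the smallest parameter congruent to $\arg u$ which minimizes $|v-c(s)|$. We set $\arg0=0$.

Let $\theta_n$ rise linearly from $0$ to $\varepsilon$ on $[2N,3N]$, stay constant on $[3N,4N]$, fall to $0$ on $[4N,5N]$, and vanish elsewhere. Put
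$$s_n=\sum_{i=N}^{n-1}a_i\theta_i,\qquad n_*=\lfloor7N/2\rfloor.$$
The control is the holding control, with the following changes. Each passage from one control to another is by linear interpolation in $n$.

* The $u$-component passes to $0$ on $[N,2N]$. It equals $\mathrm i\theta_nu\,1_{\{|u|\le2\}}$ on $[2N,5N]$, and passes back on $[5N,6N]$.
* The $v$-component passes to $-\kappa\operatorname{sgn}(v-c(s(u,v)))$ on $[N,2N]$, and back on $[5N,6N]$.
* The $x$-component passes to $-\kappa\operatorname{sgn}\big(x-\bar x((s(u,v)-s_{n_*})/\varepsilon)\big)$ on $[2N,3N]$, and back on $[4N,5N]$.
* On $[6N,7N]$ the gain is lowered to that of the next stage.

Between stages, and before the first, the holding control is used. Thus (14) holds.

*2°. The noise.* For one coordinate and large $j$, the exponential martingale inequality gives
$$P\Big\{\Big|\sum_{i=j}^{n-1}a_i\eta_i\Big|>\sqrt{a_j}+\tfrac12\varepsilon_{k+1}(t_n-t_j)\text{ for some }n\Big\}\le2e^{-\varepsilon_{k+1}/\sqrt{a_j}}.$$
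This is summable in $j$. Also $a_j/a_n\to1$ if $0\le t_n-t_j\le1$. Hence, with probability $1-o(1)$, every coordinate satisfies
$$\Big|\sum_{i=j}^{n-1}a_i\eta_i\Big|+2a_j\le3\sqrt{a_n}+\varepsilon_{k+1}(t_n-t_j)\qquad\text{for all }n>j\ge N.\tag{15}$$

Put $\Phi_n=\prod_{i=N}^{n-1}(1+\mathrm ia_i\theta_i)=e^{\mathrm is_n}(1+O(Q))$, and let $\eta_i^u$ be the $u$-part of $\eta_i$. By Doob's inequality, with probability $1-o(1)$ the partial sums of $a_i\eta_i$ and of $a_i\eta_i^u/\Phi_{i+1}$ over the stage are at most $Q^{1/4}$.

Let $E_k$ be the intersection of these events.

*3°. The path.* Work on $E_k$, and suppose that each coordinate of $X_N-X^o$ is at most $3\sqrt{a_N}$ in absolute value.

On $[N,2N]$, Lemma 2 with lower gain $0$ gives $u_n=1+o(1)$. On $[2N,5N]$, the recursion for $u$ gives
$$u_n=\Phi_n\Big(u_{2N}-\sum_{i=2N}^{n-1}a_i\eta^u_i/\Phi_{i+1}\Big).$$
So, uniformly on $[N,5N]$, we have $|u_n|=1+o(1)$, and $u_n$ has an argument $\varphi_n=s_n+o(1)$.

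Let $e_n=v_n-c(\varphi_n)$. While $|e_n|<1/(4K)$, the reading is $\varphi_n$ and the $v$-control is $-\kappa\operatorname{sgn}e_n$. This is true on $[N,2N]$ as well, because $c(\varphi_n)=0$ there. Moreover,
$$|c(\varphi_n)-c(\varphi_j)|\le[\varepsilon(t_n-t_j)+o(1)]/K.$$
By (15), Lemma 2 and induction on $n$, we get $e_n=o(1/K)$. So the reading is $\varphi_n$ throughout $[N,5N]$.

The target for $x$ is therefore
$$g_n=\bar x((\varphi_n-s_{n_*})/\varepsilon)=\bar x(t_n-t_{n_*})+o(1).$$
It equals $o$ outside $[3N,4N]$, so the $x$-control is $-\kappa\operatorname{sgn}(x_n-g_n)$ throughout. Apply Lemma 2 to the coordinates of $x_n-g_n$, with
$$d_i=-a_i\nabla f_0(x_i)-a_i\eta_i-(g_{i+1}-g_i).$$
Suppose the errors so far are below a small fixed number. Then (13), (15) and the continuity of $\nabla f_0$ bound the left side of the hypothesis of Lemma 2 by $o(1)+3\varepsilon(t_n-t_j)$. By induction, $x_n-g_n=o(1)$. In particular, $x_n=x^*+o(1)$ at a deterministic index $n=n_k$.

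From $5N$ on, the same argument holds $x$ near $o$, where $|\nabla f_0|\le\varepsilon_{k+1}$. On $[5N,6N]$, the control never pushes a coordinate of $(u,v)$ which is outside $[0,1]$ further from that interval. As in the proof of Lemma 2, its distance from $[0,1]$ grows by at most $o(1)$. So $|u|^2+|v|^2<100$ throughout.

Finally, apply (15) and Lemma 2 from time $6N$, with lower gain $6\varepsilon_{k+1}$. Every coordinate of $X_n-X^o$ is then at most $3\sqrt{a_n}$ in absolute value, from $7N$ until the next stage begins. This restores the hypothesis of 3°.

*4°. Conclusion.* Choose $N_k>7N_{k-1}$ so large that these estimates hold, that $P(E_k)\ge1-2^{-k-1}$, and that the error at $n_k$ is at most $1/k$.

The hypothesis of 3° holds at $N_1$ with positive probability, because the noise has full support. That event is independent of $\bigcap E_k$, whose probability is at least $1/2$. On the intersection, the iterates are bounded and $x_{n_k}\to x^*$. So (5) fails. Q.E.D.

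**(c) The density.** Theorem 1 uses smooth noise, and Theorem 2 uses a Lipschitz gradient. One cannot give up both.

**Theorem 4.** *Let $a_n=A(n+1)^{-\gamma}$, with $A>0$ and $0<\gamma<1$. Let the $\eta_n$ be i.i.d. and uniform on $\{-1,1\}^4$. There are $f\in C^1(R^4)$ and an initial point for which $X_{n+1}=X_n-a_n[f_x(X_n)+\eta_n]$ violates (5).*

**Proof.** Regard $f_0$ as a function on $R^4$ which ignores the last coordinate. Let $\bar x_n$ be the run at the end of (a), with a fourth coordinate $\ell_n$ added. The positive numbers $\ell_n\downarrow0$ are chosen below, with $\ell_n-\ell_{n+1}=o(a_n)$. Then $h_n=(\bar x_n-\bar x_{n+1})/a_n$ satisfies $h_n-\nabla f_0(\bar x_n)\to0$.

Attach a point to each finite noise history, in order of length, starting with $\bar x_0$. If a history of length $n$ has the point $x$, put
$$g(x)=h_n+(x-\bar x_n)+\zeta,\qquad|\zeta|\le a_n,$$
and give its successors the points $x-a_n[g(x)+\eta]$. Choose $\zeta$ so that these differ from all earlier points. This excludes only finitely many values.

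Along any history, the error $e_n=x-\bar x_n$ obeys
$$e_{n+1}=(1-a_n)e_n-a_n(\zeta+\eta_n).$$
The contribution of the $\zeta$'s is bounded by a deterministic null sequence. The contribution of the $\eta$'s is a weighted sum whose squared weights total $O(a_n)$. It tends to zero w.p.1, by Hoeffding's inequality and the Borel–Cantelli lemma.

So there are positive numbers $\delta_n\to0$, not depending on the $\ell_n$ or the $\zeta$'s, such that $P\{|e_n|\le\delta_n\text{ for all }n\}\ge1/2$. Take $\ell_n\ge2\delta_n$, and keep only the points with $|e_n|\le\delta_n$.

The kept points have positive last coordinate, and only finitely many lie above any positive level. Hence they are the centers of disjoint balls. Also $g(x)-\nabla f_0(x)\to0$ along them as $n\to\infty$.

In each ball, add to $f_0$ a smooth bump with gradient $g(x)-\nabla f_0(x)$ at the center, and with $C^1$ norm at most $C|g(x)-\nabla f_0(x)|$. The supports are disjoint, so the sum converges in $C^1$. The resulting $f$ has $f_x=g$ at every kept point.

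With probability at least $1/2$, the algorithm visits only kept points. It is then bounded, and $f_x(X_n)-\nabla f_0(\bar x_n)\to0$. So $|f_x(X_n)|$ stays away from zero along a deterministic subsequence, and (5) fails. Q.E.D.

**Remark.** The example in Theorem 3 uses the bias term of (4). We do not claim that the threshold is exact for bounded runs with $\beta_n\equiv0$.
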